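\documentclass{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\case}[2]{\par\smallskip\noindent\underline{Case #1}: #2\par\noindent}
\newcommand{\UD}{\"Uresin \& Dubois}
\newcommand{\DG}{Daggitt \& Griffin}

\begin{document}

\begin{frontmatter}

\title{Necessary and sufficient conditions for the convergence of dynamic asynchronous iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a dynamic asynchronous iteration the participants and the iterated function may change while old messages are still in flight. \DG{} proved that such an iteration converges if its functions form a dynamic asynchronously contracting operator (ACO). They asked whether this condition is necessary on finite state spaces, and what is necessary on infinite ones. We give a weaker condition, again free of any reference to message timings, that is necessary and sufficient in their model on every state space. It also determines the number of pseudocycles required to within one. The dynamic ACO condition itself is not necessary, even for two nodes with finitely many states. However, if the state space is finite and every function recurs in infinitely many epochs, then it is necessary for each initial state separately. We also characterise convergence when no bound on the number of pseudocycles is required, and show that deciding convergence is coNP-complete when the functions are given by tables.
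\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider a function $F$ from a product $S=S_1\times\dots\times S_n$ to itself. A fixed point of $F$ can be sought by computing
\[
x,\ F(x),\ F^2(x),\ \dots
\]
and the work can be shared between $n$ nodes by making node $i$ responsible for the component $F_i$. If the nodes do not wait for each other, then each applies its component to values of varying ages and the iteration is \emph{asynchronous}.

The standard way to prove that such an iteration converges is to find a sequence of product sets, or \emph{boxes}, that shrinks to the fixed point and in which $F$ maps each box into the next. The method is due to Bertsekas~\cite{bertsekas} and, for discrete data, to \UD~\cite{uresin}, who call such an $F$ an asynchronously contracting operator (ACO). See~\cite{frommer} for a survey and~\cite{gurney,relaxation} for metric and relaxed forms of the condition. Converses are known in several settings. Chazan \& Miranker~\cite{chazan} proved one for linear maps, Tsitsiklis~\cite{tsitsiklis} gave Lyapunov-function characterisations for a different model of asynchronous process, and \UD{} proved that their condition is necessary when $S$ is finite.

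These results concern one function and one set of nodes. \DG~\cite{dynamic} introduced \emph{dynamic} iterations, in which both may change from one \emph{epoch} to the next. Their main theorem states that a \emph{dynamic ACO} converges in every epoch that contains enough rounds of communication, called \emph{pseudocycles}. They applied it to routing protocols in~\cite{routing}. Their paper ends with two questions. Is the dynamic ACO condition necessary when $S$ is finite? And is there a necessary and sufficient condition when $S$ is infinite, even for static iterations? We know of no earlier answer to either.

This paper answers both. We work throughout in the model of~\cite{dynamic}, in which any value that a node reads, including its own, may be out of date.
\begin{itemize}
\item On any state space, an iteration is convergent if and only if its functions form what we call a \emph{local ACO}. The shortest admissible sequence of boxes gives the number of pseudocycles needed to within one (Theorem~\ref{thm:main}).
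\item There is a convergent iteration with two nodes and finitely many states that is not a dynamic ACO over any valid initial set (Corollary~\ref{cor:notaco}).
\item Suppose that every function recurs in infinitely many epochs, and that the limit and the number of pseudocycles may depend only on the current function and participants. Then convergence is equivalent to the dynamic ACO condition holding separately for each initial state, with common constants. Moreover, forbidding the reordering of messages does not make any further iteration converge (Theorem~\ref{thm:recurrent}).
\item If no bound on the number of pseudocycles is required, convergence on any state space is equivalent to the existence of a family of boxes ranked by ordinals (Theorem~\ref{thm:ranked}).
\item For functions given by tables, deciding convergence is coNP-complete, whereas the dynamic ACO condition can be tested in polynomial time (Theorem~\ref{thm:conp}).
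\end{itemize}
Our sufficiency proofs are the usual nested box argument, and the idea of building boxes from the values that schedules can produce goes back to \UD. The new ingredients are a synchronous description of the values that survive from earlier epochs, and schedules that force any finite selection of those values to reappear.

Section~\ref{sec:model} recalls the model and the theorem of~\cite{dynamic}. Section~\ref{sec:boxes} defines the new condition, and Section~\ref{sec:results} proves the characterisations. Section~\ref{sec:complexity} treats complexity, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Dynamic asynchronous iterations}
\label{sec:model}

\subsection{Model}

Let $V=\{1,\dots,n\}$ be the nodes. The sets $S_i$ are arbitrary, and a state $\bot\in S$ is reserved for nodes that are not participating. Times and epochs are natural numbers. A \emph{configuration} is a pair $(e,p)$ of an epoch and a set of participants $p\subseteq V$, and each configuration has a function $F^{ep}:S\to S$.

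\begin{definition}[Schedule]
A schedule $(\alpha,\beta,\eta,\pi)$ specifies the nodes $\alpha(t)\subseteq V$ that activate at time $t$, the time $\beta(t,i,j)$ from which node $i$ reads the value of node $j$ at time $t$, the epoch $\eta(t)$ at time $t$, and the participants $\pi(e)\subseteq V$ of epoch $e$. We require that $\beta(t,i,j)<t$ for $t\geq1$ and that $\eta$ is non-decreasing.
\end{definition}

Write $\rho(t)=\pi(\eta(t))$. The configuration at time $t$ is $(\eta(t),\rho(t))$. Note that a schedule may skip epochs.

\begin{definition}[State function]
Given a schedule and an initial state $x$, the value of node $i$ at time $t$ is
\[
\delta^t_i(x)=\begin{cases}
\bot_i & \text{if } i\notin\rho(t),\\
x_i & \text{else if } t=0 \text{ or } i\notin\rho(t-1),\\
\delta^{t-1}_i(x) & \text{else if } i\notin\alpha(t),\\
F^{\eta(t)\rho(t)}_i\bigl(\delta^{\beta(t,i,1)}_1(x),\dots,\delta^{\beta(t,i,n)}_n(x)\bigr) & \text{otherwise.}
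\end{cases}
\]
\end{definition}

The components $F^{ep}_i$ with $i\notin p$ are never evaluated, so we take them to be constantly $\bot_i$. Nothing is lost by this. For a family not of this form, one need only check in addition that the discarded components send the limit $x^*_{ep}$ below to $\bot_i$.

A state $y$ is \emph{accordant} with $p$ if $y_i=\bot_i$ for all $i\notin p$, and $A^p$ is the set of such states. Thus $F^{ep}$ takes its values in $A^p$.

\subsection{Correctness}

\begin{definition}[Pseudocycle]
An interval $[s,s']$ with $\eta(s)=\eta(s')$ is a pseudocycle if every $i\in\rho(s)$ has a time $a\in(s,s']$ such that $i\in\alpha(a)$ and $\beta(t,i,j)\geq s$ for all $t\geq a$ and all $j$.
\end{definition}

This merges the expiry and activation periods of~\cite{dynamic} into one condition, and disregards activations at time $0$, which have no effect. A time $t$ is \emph{preceded by $k$ pseudocycles} if its epoch contains $k$ disjoint pseudocycles that end no later than $t$. Our results are unchanged if consecutive pseudocycles may share an endpoint.

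From now on $X\subseteq S$ is a non-empty set of initial states and $C$ is a set of configurations.

\begin{definition}[Convergent iteration]
\label{def:convergent}
The iteration is convergent over $X$ and $C$ if each $(e,p)\in C$ has a fixed point $x^*_{ep}$ of $F^{ep}$ and a number $k^*_{ep}$ with the following property. For every $x\in X$ and every schedule, $\delta^t(x)=x^*_{ep}$ at all times $t$ that have configuration $(e,p)$ and are preceded by $k^*_{ep}$ pseudocycles.
\end{definition}

\subsection{Existing results}

A \emph{box} is a product $Y=Y_1\times\dots\times Y_n$ of non-empty sets $Y_i\subseteq S_i$. A box is \emph{valid} if it contains $\bot$ and is mapped into itself by every $F^{ep}$.

\begin{definition}[Dynamic ACO]
The family $F$ is a dynamic ACO over a box $X$ and configurations $C$ if each $(e,p)\in C$ has boxes $B(0),B(1),\dots$, a number $k^*_{ep}$ and a state $x^*_{ep}\in X$ such that:
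\begin{enumerate}[label=(DA\arabic*),leftmargin=1.6cm]
\item $X\subseteq B(0)$;
\item $\bot_i\in B_i(k)$ for all $k$ and all $i\notin p$;
\item $y\in X\cap A^p\cap B(k)$ implies $F^{ep}(y)\in B(k+1)$;
\item $B(k)=\{x^*_{ep}\}$ for all $k\geq k^*_{ep}$.
\end{enumerate}
\end{definition}

\begin{theorem}[\DG~{\cite[Theorem 3]{dynamic}}]
\label{thm:dg}
If $F$ is a dynamic ACO over a valid box $X$ and configurations $C$, then the iteration is convergent over $X$ and $C$.
\end{theorem}

\subsection{Motivations for a new condition}

Condition (DA1) asks one sequence of boxes to absorb all of $X$, although no single execution need ever see all the values in $X$.

\begin{example}
Let $n=2$, $S_1=S_2=\{0,1,2\}$ and $\bot=(0,0)$. In every epoch let $F^{eV}$ send $(1,1)$ to $(1,2)$, send $(2,2)$ to $(2,1)$, and send all other states to $\bot$. For $p\neq V$ let $F^{ep}$ be constantly $\bot$.

The boxes $\{0,1\}\times S_2$ and $\{0,2\}\times S_2$ are valid and cover $S$. The function $F^{eV}$ maps them into $\{0,1\}\times\{0,2\}$ and $\{0,2\}\times\{0,1\}$ respectively, and maps both of these to $\bot$. By Theorem~\ref{thm:dg} the iteration is convergent over $S$. However each component of $F^{eV}$ takes all three values, so for $X=S$ and $p=V$ conditions (DA1) and (DA3) force $B(k)=S$ for all $k$.
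\end{example}

Run in a single epoch, this example shows that even the static converse cannot supply one sequence of boxes for all initial states at once, although it is quoted in that form in~\cite[Theorem 1]{gurney}. In the dynamic model there is a second problem. A valid box must be closed under all the functions $F^{ep}$, whereas an execution meets only one set of participants in each epoch. The new condition removes both requirements.

\section{Local asynchronously contracting operators}
\label{sec:boxes}

\subsection{Operations on boxes}

The \emph{hull} of a non-empty set of states is the smallest box containing it, and $Y\sqcup Z$ is the hull of $Y\cup Z$. For a state $y$, let $y|p$ be obtained by replacing $y_i$ with $\bot_i$ for all $i\notin p$, and define $Y|p$ for a box in the same way. The \emph{box image} of $Y$ is
\[
\Fh^{ep}(Y)=F^{ep}_1(Y)\times\dots\times F^{ep}_n(Y),
\]
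which is the hull of $F^{ep}(Y)$. The operator $\Fh^{ep}$ is monotone and sends finite boxes to finite boxes. A box is \emph{closed} under $F^{ep}$ if it contains its box image, and $\cl^{ep}(Y)$ is the smallest closed box containing $Y$. We use three elementary facts.
\begin{enumerate}[label=(B\arabic*),leftmargin=1.6cm]
\item Every finite box in $\Fh^{ep}(Y)$ lies in $\Fh^{ep}(Y')$ for some finite box $Y'\subseteq Y$.
\item $\cl^{ep}(Y)$ is the union of the boxes $Y^0=Y$, $Y^{m+1}=Y^m\sqcup\Fh^{ep}(Y^m)$.
\item Every finite box in $\cl^{ep}(Y)$ lies in $\cl^{ep}(Y')$ for some finite box $Y'\subseteq Y$.
\end{enumerate}
For (B1), choose a preimage of each value and take the hull. For (B2) and (B3), note that as $n$ is finite, a directed union of boxes is a box, and any finite subset of the union lies in one member. Hence both $\bigcup_mY^m$ and $\bigcup_{Y'}\cl^{ep}(Y')$ are closed boxes containing $Y$.

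\begin{lemma}
\label{lem:canonical}
Let $X$ be valid, fix $(e,p)$, and let $D_k=(\Fh^{ep})^k(X|p)$. If (DA1)--(DA4) hold with constants $k^*$ and $x^*$ then $D_{k^*}=\{x^*\}$. Conversely, if $D_{k^*}=\{x^*\}$ and $k^*\geq1$ then they hold with these constants.
\end{lemma}
\begin{proof}
The box $X|p=X\cap A^p$ is closed, so the $D_k$ decrease and lie in $X\cap A^p$. Given (DA1) and (DA3), induction shows that $D_k\subseteq B(k)$, because each $B(k)$ is a box. As $D_{k^*}$ is non-empty it equals $\{x^*\}$. For the converse take $B(0)=X$ and $B(k)=D_k$ for $k\geq1$.
\end{proof}

\subsection{Histories}

A \emph{history} is a sequence $h=(p_0,\dots,p_e)$ of sets of participants. It \emph{ends in} the configuration $(e,p_e)$. A schedule \emph{follows} $h$ if $\pi(d)=p_d$ for all $d\leq e$.

\begin{definition}[Reachable box]
For a state $x$ and a history $h=(p_0,\dots,p_e)$, the reachable box is $R(x,h)=R^e$, where
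\[
R^0=\cl^{0p_0}(\{x|p_0\}),\qquad R^d=\cl^{dp_d}\bigl(R^{d-1}\sqcup\{x|p_d\}\bigr).
\]
\end{definition}

Each epoch adds the initial values of its participants and the values $\bot_i$ of the other nodes, and then adds whatever its function can compute from the values so far.

\begin{definition}[Local ACO]
The family $F$ is a local ACO over $X$ and $C$ if each $(e,p)\in C$ has a number $k^*_{ep}$ and a state $x^*_{ep}$ such that, for every $x\in X$ and every history $h$ ending in $(e,p)$, there are boxes $B(0),B(1),\dots$ with:
\begin{enumerate}[label=(LA\arabic*),leftmargin=1.6cm]
\item $R(x,h)|p\subseteq B(0)$;
\item $y\in B(k)$ implies $F^{ep}(y)\in B(k+1)$;
\item $B(k)=\{x^*_{ep}\}$ for all $k\geq k^*_{ep}$.
\end{enumerate}
\end{definition}

The definition mentions neither $\alpha$ nor $\beta$, and $X$ need not be valid or even a box. To verify it one may replace $R(x,h)$ by any larger box. The smallest boxes satisfying (LA1) and (LA2) are
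\[
K_k(x,h)=(\Fh^{ep})^k\bigl(R(x,h)|p\bigr).
\]
Since $R(x,h)$ contains $x|p$, we have $R(x,h)|p=R(x,h)\cap A^p$. This box is closed under $F^{ep}$, so the $K_k(x,h)$ decrease with $k$. Therefore the local ACO condition at $(e,p)$ says exactly that
\begin{equation}
\label{eq:local}
K_{k^*_{ep}}(x,h)=\{x^*_{ep}\}\quad\text{for all $x\in X$ and all $h$ ending in $(e,p)$,}
\end{equation}
and in that case $x^*_{ep}$ is a fixed point of $F^{ep}$.

Any valid box containing $x$ contains $R(x,h)$. So by Lemma~\ref{lem:canonical} a dynamic ACO over a valid box is a local ACO with the same constants, and Theorem~\ref{thm:main} below includes Theorem~\ref{thm:dg}.

\section{Results}
\label{sec:results}

For a history $h$ ending in $(e,p)$, let $\Sigma_k(x,h)$ be the set of all states $\delta^t(x)$, where the schedule follows $h$ and $t$ is a time in epoch $e$ preceded by $k$ pseudocycles. The first two subsections bound this set from above and from below.

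\subsection{Local ACO implies convergent}

Fix a schedule and an initial state $x$. As in~\cite{dynamic}, the argument consists of closure, stability and progress statements.

\begin{lemma}[Closure]
\label{lem:closure}
If the schedule follows a history $h$ ending in $(e,p)$ and $\eta(t)=e$, then $\delta^t(x)\in K_0(x,h)$.
\end{lemma}
\begin{proof}
Let $R^d=R(x,(\pi(0),\dots,\pi(d)))$. These boxes increase with $d$. We show by induction on $t$ that $\delta^t_i(x)\in R^{\eta(t)}_i$ for every node $i$.

\case{1}{$i\notin\rho(t)$, or $t=0$, or $i\notin\rho(t-1)$.}
Then $\delta^t_i(x)$ is a component of $x|\rho(t)$, which lies in $R^{\eta(t)}$.

\case{2}{$i$ is a continuing participant and $i\notin\alpha(t)$.}
Then $\delta^t_i(x)=\delta^{t-1}_i(x)\in R^{\eta(t-1)}_i\subseteq R^{\eta(t)}_i$.

\case{3}{$i$ is a continuing participant and $i\in\alpha(t)$.}
Each value read by $i$ comes from an earlier time, so the tuple of these values lies in the box $R^{\eta(t)}$. This box is closed under the current function.

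\smallskip
Finally $\delta^t(x)$ is accordant with $\rho(t)$, which gives the result.
\end{proof}

\begin{lemma}[Stability]
\label{lem:stability}
Let $[s,s']$ be a pseudocycle with configuration $(e,p)$ and let $B$ be a box closed under $F^{ep}$. If $\delta^t(x)\in B$ for all $t\in[s,s']$, then $\delta^t(x)\in B$ for all $t\geq s$ in epoch $e$.
\end{lemma}
\begin{proof}
Use induction on $t>s'$. A node that is inactive or not participating keeps its value. An active participant reads only times in $[s,t)$, and so applies its component of $F^{ep}$ to a state in $B$.
\end{proof}

\begin{lemma}[Progress]
\label{lem:progress}
Let $[s,s']$ be a pseudocycle with configuration $(e,p)$ and let $B$ be a box. If $\delta^t(x)\in B$ for all $t\geq s$ in epoch $e$, then $\delta^t(x)\in\Fh^{ep}(B)$ for all $t\geq s'$ in epoch $e$.
\end{lemma}
\begin{proof}
If $i\notin p$ then $\delta^t_i(x)=\bot_i\in F^{ep}_i(B)$. If $i\in p$, take $a$ as in the definition of a pseudocycle and let $u$ be the last activation of $i$ in $[a,t]$. As $u>s$, node $i$ is a continuing participant at time $u$, and it reads only times in $[s,u)$. Hence $\delta^t_i(x)=\delta^u_i(x)\in F^{ep}_i(B)$.
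\end{proof}

Starting from Lemma~\ref{lem:closure} and applying Lemma~\ref{lem:progress} once per pseudocycle gives
\begin{equation}
\label{eq:upper}
\Sigma_k(x,h)\subseteq K_k(x,h).
\end{equation}
Together with~\eqref{eq:local}, this shows that every local ACO is convergent.

\subsection{Convergent implies local ACO}

We now construct schedules one step at a time. A \emph{run} is a finite initial part of a schedule, with $\beta(0,i,j)=0$, together with the states that it produces from $x$. Runs are extended by two kinds of step.
\begin{itemize}
\item An \emph{entry step} moves to a later epoch with chosen participants. No node activates, and $\beta$ keeps its previous values.
\item An \emph{update step} stays in the current epoch and activates every node. The values of $\beta$ at this step are the times that it \emph{reads}.
\end{itemize}
Any run can be completed to a schedule by \emph{synchronous} update steps, which read only the preceding time. Note that if $s<a$ lie in one epoch, and all steps from time $a$ onwards are update steps reading only times $\geq s$, then $[s,a]$ is a pseudocycle.

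An interval $J$ \emph{shows} a box $Y$ if for every node $j$ and every $v\in Y_j$ there is a time $t\in J$ with $\delta^t_j(x)=v$. Different nodes may take their values at different times.

\begin{lemma}
\label{lem:update}
Consider a run that ends at time $t$ in configuration $(e,p)$.
\begin{enumerate}
\item If $J\subseteq[0,t]$ shows $Y$ and $z\in\Fh^{ep}(Y)$, then one update step reading only times in $J$ produces the state $z$.
\item If $[s,t]$ shows a finite box $Y$ and $Z\subseteq\cl^{ep}(Y)$ is a finite box, then finitely many update steps reading only times $\geq s$ lead to a time $t'$ such that $[s,t']$ shows $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $i$ choose $y^i\in Y$ with $F^{ep}_i(y^i)=z_i$, and let $\beta(t+1,i,j)$ be a time in $J$ at which node $j$ held $y^i_j$. The epoch does not change, so each participant $i$ computes $z_i$. Every other node holds $\bot_i=z_i$. This proves the first part.

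For the second, the boxes $Y^m$ of (B2) are finite and one of them contains $Z$. Once $Y^m$ has been shown, the first part lets us produce the states of $\Fh^{ep}(Y^m)$ one after another, after which $Y^{m+1}$ has been shown.
\end{proof}

\begin{lemma}
\label{lem:reach}
Let $h=(p_0,\dots,p_e)$ and let $Z\subseteq R(x,h)$ be a finite box. Then some run that follows $h$ and ends in epoch $e$ shows $Z$.
\end{lemma}
\begin{proof}
Use induction on $e$. If $e=0$, start in epoch $0$, so that the state at time $0$ is $x|p_0$, and apply Lemma~\ref{lem:update}(2).

If $e>0$ then by (B3) there is a finite box $Y\subseteq R(x,(p_0,\dots,p_{e-1}))$ with $Z\subseteq\cl^{ep_e}(Y\sqcup\{x|p_e\})$. Take a run that shows $Y$ and append an entry step into $(e,p_e)$. Each node $i\notin p_e$ now holds $\bot_i$, and each $i\in p_e$ held $x_i$ at the first time that it participated. So the run shows $Y\sqcup\{x|p_e\}$, and Lemma~\ref{lem:update}(2) applies.
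\end{proof}

The next lemma keeps chosen values alive while pseudocycles are completed. Only finitely many values are needed at each stage, which is why $S$ may be infinite.

\begin{lemma}[Replay]
\label{lem:replay}
Let $h$ end in $(e,p)$, and let $Y_0,Y_1,\dots$ be a finite or infinite sequence of finite boxes with
\[
Y_0\subseteq R(x,h),\qquad Y_{m+1}\subseteq\Fh^{ep}\bigl(\cl^{ep}(Y_m)\bigr).
\]
Then there is a schedule that follows $h$ and eventually stays in epoch $e$ in which, for every $m\geq1$, each state of $Y_m$ occurs at a time in epoch $e$ preceded by $m-1$ pseudocycles. If $e=0$ then $m-1$ may be replaced by $m$.
\end{lemma}
\begin{proof}
Begin with a run from Lemma~\ref{lem:reach} that shows $Y_0$, and put $s_0=0$. We append phases $m=1,2,\dots$ consisting of update steps. At the start of phase $m$, the interval from $s_{m-1}$ to the current time shows $Y_{m-1}$. By (B1) choose a finite box $Z\subseteq\cl^{ep}(Y_{m-1})$ with $Y_m\subseteq\Fh^{ep}(Z)$. The phase has three parts, all of which read only times $\geq s_{m-1}$:
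\begin{enumerate}
\item take one synchronous step, at a time that we call $a_m$;
\item show $Z$, using Lemma~\ref{lem:update}(2);
\item starting at the next time, which we call $s_m$, produce the states of $Y_m$ one after another, using Lemma~\ref{lem:update}(1).
\end{enumerate}
If the sequence is finite, complete the run synchronously.

Every step from $a_m$ onwards reads only times $\geq s_{m-1}$. For $m\geq2$ the time $s_{m-1}$ lies in epoch $e$, and so $[s_{m-1},a_m]$ is a pseudocycle. These intervals are disjoint as $a_m<s_m$, and $m-1$ of them end before $s_m$. If $e=0$ then $[s_0,a_1]$ is a further pseudocycle.
\end{proof}

\begin{theorem}
\label{thm:sandwich}
For every state $x$, history $h$ and $k\geq0$,
\[
K_{k+1}(x,h)\ \subseteq\ \Sigma_k(x,h)\ \subseteq\ K_k(x,h).
\]
If $h$ ends in epoch $0$ and $k\geq1$ then $\Sigma_k(x,h)=K_k(x,h)$.
\end{theorem}
\begin{proof}
The second inclusion is~\eqref{eq:upper}. Let $h$ end in $(e,p)$, let $z\in K_{k+1}(x,h)$ and put $Y_{k+1}=\{z\}$. Using (B1) for $m=k,\dots,0$, choose finite boxes $Y_m\subseteq K_m(x,h)$ with $Y_{m+1}\subseteq\Fh^{ep}(Y_m)$. Lemma~\ref{lem:replay} gives $z\in\Sigma_k(x,h)$, and gives $z\in\Sigma_{k+1}(x,h)$ if $e=0$.
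\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
For any state space, the iteration is convergent over $X$ and $C$ if and only if $F$ is a local ACO over $X$ and $C$. In that case, if $\kappa$ is the least value of $k^*_{ep}$ for which the local ACO condition holds at $(e,p)$, then the least value for which Definition~\ref{def:convergent} holds is $\kappa$ or $\kappa-1$.
\end{theorem}
\begin{proof}
Every schedule with $\pi(e)=p$ follows a history ending in $(e,p)$. So convergence at $(e,p)$ with constants $k$ and $x^*$ says that $x^*$ is a fixed point and that $\Sigma_k(x,h)\subseteq\{x^*\}$ for all $x\in X$ and all such histories $h$.

By Theorem~\ref{thm:sandwich}, this follows from~\eqref{eq:local} with constant $k$. Conversely it implies $K_{k+1}(x,h)\subseteq\{x^*\}$. As boxes are non-empty, this is~\eqref{eq:local} with constant $k+1$.
\end{proof}

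\begin{corollary}
\label{cor:finite}
If $S$ is finite and the iteration is convergent, then one may take $k^*_{ep}=\sum_{i\in p}(|S_i|-1)$.
\end{corollary}
\begin{proof}
The boxes $K_k(x,h)$ decrease, and are constant from the first repetition onwards. Until they reach $\{x^*_{ep}\}$, each step therefore removes a value from the component of some participant.
\end{proof}

Theorem~\ref{thm:sandwich} also applies to continuous data. If $S$ has a topology and $x^*\in S$, then the sets $\Sigma_k(x,h)$ eventually lie in each neighbourhood of $x^*$ if and only if the boxes $K_k(x,h)$ do. The nested box method is therefore complete for asymptotic convergence as well, provided that the convergence is uniform over schedules when time is measured in pseudocycles.

\subsection{Recurrent iterations}

In many applications any situation that has occurred once can occur again. Call $(e,p)$ and $(e',p)$ \emph{equivalent} if $F^{ep}=F^{e'p}$, and call $F$ \emph{recurrent} if every equivalence class is infinite. This holds, for example, if $F^{ep}$ does not depend on $e$. The iteration is \emph{uniformly convergent} if the constants $k^*_{ep}$ and $x^*_{ep}$ of Definition~\ref{def:convergent} can be chosen to be constant on each class.

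Let $\gen{x}$ be the smallest valid box containing $x$. It is the union of the increasing boxes
\[
W_0=\{x\}\sqcup\{\bot\},\qquad W_{m+1}=\text{the hull of } W_0\cup\bigcup_{e,p}F^{ep}(W_m).
\]
We show that for recurrent families these boxes can replace the histories. We also show that the reordering of messages, which Lemma~\ref{lem:replay} uses freely, can be avoided. The effect of the communication model on routing in a fixed network is studied in~\cite{jaggard}, and~\cite{routing} shows that certain conditions for routing protocols remain sufficient when messages are reordered.

A schedule or run is \emph{in-order} if $\beta(t,i,j)\leq\beta(t+1,i,j)$ for all $t$, $i$ and $j$. A run \emph{holds $N$ copies} of a box $Y$ if there are disjoint intervals $J_1<\dots<J_N$ that each show $Y$, and no time later than $\min J_1$ has yet been read. An in-order run can use up one copy per update step and remain in-order.

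\begin{lemma}
\label{lem:copies}
Let $F$ be recurrent, let $Z\subseteq\gen{x}$ be a finite box and let $N\geq1$. Then some in-order run from $x$ holds $N$ copies of $Z$.
\end{lemma}
\begin{proof}
The box $Z$ lies in some $W_m$. We use induction on $m$, for all $Z$ and $N$ at once.

If $m=0$, alternate between epochs with participants $\emptyset$ and $V$, using only entry steps. The state alternates between $\bot$ and $x$, and only time $0$ is read.

Now let $Z\subseteq W_{m+1}$. There are configurations $(e_l,p_l)$ and states $y^l\in W_m$, for $l=1,\dots,r$ with $r\geq1$, such that $Z$ lies in the hull of $x$, $\bot$ and the states $F^{e_lp_l}(y^l)$. Let $Y\subseteq W_m$ be the hull of the $y^l$, and take an in-order run that holds $Nr$ copies of $Y$. Append the following round $N$ times:
\begin{enumerate}
\item enter an epoch with participants $\emptyset$ and then one with participants $V$, producing the states $\bot$ and $x$;
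\item for each $l$, enter a later configuration equivalent to $(e_l,p_l)$, and produce $F^{e_lp_l}(y^l)$ by an update step that reads from the first unused copy of $Y$.
\end{enumerate}
The required configurations exist as $F$ is recurrent. Each round shows $Z$. The copies of $Y$ are read in order, and they all precede the first round. So the new run is in-order and holds $N$ copies of $Z$.
\end{proof}

\begin{theorem}
\label{thm:recurrent}
Let $F$ be recurrent and let $C$ be a union of equivalence classes. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The iteration is uniformly convergent over $X$ and $C$.
\item The same holds when only in-order schedules are allowed.
\item For each $x\in X$, the family $F$ is a dynamic ACO over $\gen{x}$ and $C$, with constants that are independent of $x$ and constant on each class.
\end{enumerate}
If $S$ is finite then they are also equivalent to each of the following.
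\begin{enumerate}[label=(\alph*),resume]
\item The iteration is convergent over $X$ and $C$.
\item For each $x\in X$, the family $F$ is a dynamic ACO over $\gen{x}$ and $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). As $R(x,h)\subseteq\gen{x}$, Lemma~\ref{lem:canonical} and~\eqref{eq:upper} show that (c) implies (a).

Assume (b). Fix $x\in X$ and $(e,p)\in C$, and let $k$ and $x^*$ be the constants for the class of $(e,p)$. By Lemma~\ref{lem:canonical}, to prove (c) it suffices to show that every $z\in(\Fh^{ep})^{k+1}(\gen{x}|p)$ equals $x^*$. By (B1) there are finite boxes with
\[
Y_0\subseteq\gen{x}|p\subseteq\gen{x},\qquad Y_{m+1}\subseteq\Fh^{ep}(Y_m),\qquad Y_{k+1}=\{z\}.
\]
Put $N_{k+1}=1$ and $N_{m-1}=1+N_m|Y_m|$. Take an in-order run that holds $N_0$ copies of $Y_0$, and enter a later configuration equivalent to $(e,p)$.

For $m=1,\dots,k+1$ append a phase of $N_{m-1}$ update steps, each of which reads from the first unused copy of $Y_{m-1}$. The first step, at time $a_m$, produces any state of $Y_m$. The remaining steps start at time $s_m=a_m+1$ and list the states of $Y_m$ a total of $N_m$ times. This is possible by Lemma~\ref{lem:update}(1), and it leaves the run holding $N_m$ copies of $Y_m$. Finally complete the run synchronously.

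The resulting schedule is in-order. For $m\geq2$ all steps from $a_m$ onwards read only times $\geq s_{m-1}$, so the intervals $[s_{m-1},a_m]$ for $m=2,\dots,k+1$ are $k$ disjoint pseudocycles. They precede the time $s_{k+1}$, at which the state is $z$. Hence $z=x^*$.

Now let $S$ be finite. Clearly (c) implies (e). Under (e), Lemma~\ref{lem:canonical} shows that $x^*_{ep}$ is the limit of the sequence $(F^{ep})^k(\bot)$, and so does not depend on $x$. Taking the largest $k^*_{ep}$ over the finitely many $x$ gives~\eqref{eq:local}, and hence (d). Under (d), the bound of Corollary~\ref{cor:finite} is constant on each class. So is $x^*_{ep}$, because $(F^{ep})^k(x|p)\in K_k(x,h)$ makes it the limit of this sequence for any $x\in X$. Hence (d) implies (a).
\end{proof}

If no $F^{ep}_i$ depends on its own $i$th argument, then setting $\beta(t,i,i)=t-1$ changes no state and destroys no pseudocycle. For such families (b) may be restricted further, to in-order schedules in which every node knows its own current value.

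\subsection{Eventual convergence}

Definition~\ref{def:convergent} asks for one bound $k^*_{ep}$ that works for all schedules. The classical notion asks only that each well-behaved schedule reaches the fixed point at some time.

\begin{definition}[Eventual convergence]
The iteration is eventually convergent over $X$ and $C$ if each $(e,p)\in C$ has a fixed point $x^*_{ep}$ of $F^{ep}$ with the following property. If $x\in X$, and a schedule stays in $(e,p)$ from some time onwards and has infinitely many disjoint pseudocycles there, then $\delta^t(x)=x^*_{ep}$ for all large $t$.
\end{definition}

The requirement on the schedule says that each participant $i$ activates infinitely often and that $\beta(t,i,j)\to\infty$ for all $j$.

On finite state spaces the two notions agree. Indeed the boxes $K_k(x,h)$ then stabilise at a finite box $K=\Fh^{ep}(K)$, and Lemma~\ref{lem:replay} with every $Y_m=K$ shows that eventual convergence forces $K=\{x^*_{ep}\}$. On infinite state spaces, one pseudocycle can contain arbitrarily many updates. As is usual for termination under unbounded nondeterminism~\cite{apt}, we therefore measure progress by ordinals.

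\begin{definition}[Ranked ACO]
The family $F$ is a ranked ACO over $X$ and $C$ if each $(e,p)\in C$ has a fixed point $x^*_{ep}$ of $F^{ep}$ and a set $\mathcal B$ of boxes, each closed under $F^{ep}$ and assigned an ordinal rank, such that:
\begin{enumerate}[label=(RA\arabic*),leftmargin=1.6cm]
\item for all $x\in X$ and $h$ ending in $(e,p)$, every finite box in $R(x,h)|p$ lies in a member of $\mathcal B$;
\item if $B\in\mathcal B$ and $B\neq\{x^*_{ep}\}$, then every finite box in $\Fh^{ep}(B)$ lies in a member of $\mathcal B$ of smaller rank than $B$.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm:ranked}
For any state space, the iteration is eventually convergent over $X$ and $C$ if and only if $F$ is a ranked ACO over $X$ and $C$.
\end{theorem}
\begin{proof}
Fix $(e,p)\in C$ and write $x^*=x^*_{ep}$.

Suppose that $F$ is a ranked ACO, and consider a schedule that stays in $(e,p)$ with disjoint pseudocycles $P_1<P_2<\cdots$. The hull of the states occurring in $P_1$ is finite. By Lemma~\ref{lem:closure} and (RA1) it lies in some $B_1\in\mathcal B$, and by Lemma~\ref{lem:stability} all later states lie in $B_1$ as well.

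Assume that all states from the start of $P_m$ onwards lie in $B_m\in\mathcal B$, and that $B_m\neq\{x^*\}$. By Lemma~\ref{lem:progress} the hull of the states occurring in $P_{m+1}$ is a finite box in $\Fh^{ep}(B_m)$. By (RA2) it lies in some $B_{m+1}\in\mathcal B$ of smaller rank, and by Lemma~\ref{lem:stability} so do all later states. Ranks cannot decrease forever, so some $B_m$ equals $\{x^*\}$.

Conversely, suppose that the iteration is eventually convergent. Let $\mathcal B$ consist of the boxes $\cl^{ep}(Y)$, where $Y$ is a finite box in $R(x,h)|p$ for some $x\in X$ and some $h$ ending in $(e,p)$. Then (RA1) holds. Write $B'\prec B$ if $B\neq\{x^*\}$ and $B'=\cl^{ep}(Y')$ for some finite box $Y'\subseteq\Fh^{ep}(B)$. As each $R(x,h)|p$ is closed, $B\in\mathcal B$ and $B'\prec B$ imply $B'\in\mathcal B$. If $\prec$ is well-founded on $\mathcal B$ then its rank function satisfies (RA2).

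Otherwise there is an infinite chain $B_0\succ B_1\succ\cdots$ in $\mathcal B$. It gives finite boxes $Y_m$ with $B_m=\cl^{ep}(Y_m)$ that satisfy the hypotheses of Lemma~\ref{lem:replay} for some $x\in X$ and $h$. No $Y_m$ equals $\{x^*\}$, since $\{x^*\}$ is closed and $B_m\neq\{x^*\}$. The lemma then gives a schedule with infinitely many pseudocycles in $(e,p)$ in which states other than $x^*$ occur at arbitrarily late times. This is a contradiction.
\end{proof}

One might hope to replace $\mathcal B$ by a single transfinite chain of boxes, namely the sublevel sets of a function $\max_i w_i(y_i)$, where the $w_i$ take ordinal values and the maximum strictly decreases under $F^{ep}$ at every reachable state other than the fixed point. This is impossible even for a static iteration with one initial state.

\begin{example}
Let $n=2$, and let $S_1=S_2$ consist of symbols $*$, $g$ and $v_{k,m}$ for $k,m\in\nat$. Let both components of $F^{0V}$ be the function $f$ given by
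\[
f(g,g)=v_{0,0},\qquad f(v_{k,m},g)=v_{k+1,0},\qquad f(v_{k+1,m},v_{k,l})=v_{k+1,m+1},
\]
and by $f=*$ elsewhere. Take $X=\{(g,g)\}$, $C=\{(0,V)\}$ and $x^*=\bot=(*,*)$.

For $a\leq b$ let $B_{a,b}=(\{*\}\cup\{v_{k,m}:a\leq k<b,\ m\in\nat\})^2$ have rank $b-a$, and let $S$ have rank $\omega$. The value $g$ is never output, so every finite box in the box image of $S$ lies in some $B_{0,b}$. For $a<b$ the box image of $B_{a,b}$ lies in $B_{a+1,b}$, and $B_{b,b}=\{x^*\}$. Hence the iteration is eventually convergent.

Both components of the reachable box contain every $v_{k,m}$ with $k\geq1$. Suppose that $w_1$ and $w_2$ exist, and let $w=\max(w_1,w_2)$. Then
\[
w(v_{k+1,m+1})<\max\bigl(w(v_{k+1,m}),\,w(v_{k,l})\bigr)\qquad\text{for all } k\geq1 \text{ and all } m,l.
\]
Put $\mu_k=\min_l w(v_{k,l})$. As ordinals cannot decrease forever, some $m$ has $w(v_{k+1,m+1})\geq w(v_{k+1,m})$, and for this $m$ the inequality gives $w(v_{k+1,m+1})<\mu_k$. Therefore $\mu_1>\mu_2>\cdots$, which is impossible.
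\end{example}

\section{Complexity}
\label{sec:complexity}

The local ACO condition ranges over exponentially many histories, and it is natural to ask whether this can be avoided. Consider instances given by finite sets $S_i$, the state $\bot$, the set $X$, a last epoch $m$, full tables of $F^{ep}$ for all $e\leq m$ and $p\subseteq V$, and a set $C$ of configurations with $e\leq m$. The functions of later epochs are irrelevant, and we take them to be constantly $\bot$.

\begin{theorem}
\label{thm:conp}
For such instances, deciding convergence is coNP-complete, even when $n=2$, $X=S$ and $C$ contains every configuration with $e\leq m$. For a valid box $X$, deciding whether $F$ is a dynamic ACO over $X$ and $C$ takes polynomial time.
\end{theorem}
\begin{proof}
Closures and decreasing sequences of box images stabilise within $\sum_i|S_i|$ steps, and so can be computed in polynomial time. With Lemma~\ref{lem:canonical} this proves the second statement.

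By Theorem~\ref{thm:main}, non-convergence is witnessed at some configuration in $C$ either by one pair $(x,h)$ for which $K_k(x,h)$ does not stabilise at a single state, or by two pairs for which it stabilises at different states. Hence the problem is in coNP.

For hardness, let $\varphi$ be a CNF formula with at least one clause and no empty clause. Form the conjunction of two copies of $\varphi$ on disjoint variables. Let its variables be $z_0,\dots,z_{m-1}$ and its clauses be $c_a$ for $a\in\mathbb Z_l$, where $l\geq2$. Let $S_1=\mathbb Z_l\cup\{\bot_1\}$, and let $S_2$ consist of the literals and $\bot_2$. For $d<m$ define the constant functions
\[
F^{d,\{1,2\}}\equiv(0,z_d),\qquad F^{d,\{2\}}\equiv(\bot_1,\neg z_d).
\]
Let $G=F^{m,\{1,2\}}$ be given by
\[
G(a,\lambda)=\begin{cases}(a+1,\lambda)&\text{if $a\in\mathbb Z_l$ and $\lambda$ is a literal of $c_a$,}\\ \bot&\text{otherwise,}\end{cases}
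\]
and let all remaining functions be constantly $\bot$. Constant functions satisfy~\eqref{eq:local}, so only the configuration $(m,\{1,2\})$ matters.

For a history $h$ ending in this configuration, let $L$ be the set of literals in the second component of $R(x,h)$. As $G$ creates no new literal, $L$ consists of $z_d$ for each $d<m$ with $p_d=\{1,2\}$, of $\neg z_d$ for each $d<m$ with $p_d=\{2\}$, and of $x_2$ if this is a literal.

\case{1}{$\varphi$ is unsatisfiable.}
For any $x$ and $h$, the set $L\setminus\{x_2\}$ is consistent, and $x_2$ belongs to at most one copy of $\varphi$. So some clause $c_a$ of the other copy contains no literal of $L$. Then $a+1$ is absent from the first component of $K_k(x,h)$ for all $k\geq1$. As the value $a+j+1$ can only be produced from $a+j$, induction shows that $a+j$ is absent for all $k\geq j\geq1$. Hence the first component of $K_l(x,h)$ is $\{\bot_1\}$, and $K_{l+1}(x,h)=\{\bot\}$. The iteration is convergent.

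\case{2}{$\varphi$ is satisfiable.}
Take $x=(0,\bot_2)$ and choose $h$ so that $L$ is a satisfying assignment of both copies. Let $L'$ be the set of literals of $L$ that occur in some clause, and let $Y=\mathbb Z_l\times L'$. Every clause meets $L'$. As $R(x,h)$ is closed under $G$ and has $0$ in its first component, it contains $Y$. Moreover $Y\subseteq\widehat G(Y)$. Hence every $K_k(x,h)$ contains $Y$, which has at least two elements. The iteration is not convergent.
\end{proof}

Unless NP $=$ coNP, convergence therefore has no certificates that can be checked in polynomial time. In particular it cannot then be characterised by polynomially many sequences of boxes subject to conditions that can be checked in polynomial time. The same construction also settles the first question of~\cite{dynamic} in a strong form, without any complexity assumption.

\begin{corollary}
\label{cor:notaco}
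There is an iteration with two nodes and finite $S$ that is convergent over $S$ and the set $C$ of all configurations, but for which $F$ is not a dynamic ACO over $X$ and $C$ for any valid box $X$.
\end{corollary}
\begin{proof}
Apply the construction to $\varphi=z\wedge\neg z$. The iteration is convergent by Case~1. A valid box contains the values of all the constant functions, so it has $0$ in its first component and every literal in its second. As in Case~2, with $L$ the set of all literals, it contains a box $Y\subseteq\widehat G(Y)$ with at least two elements. By Lemma~\ref{lem:canonical}, conditions (DA1)--(DA4) fail at $(m,\{1,2\})$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

This paper has replaced the sufficient condition of \DG{} by one that is necessary and sufficient on every state space, and has given a second characterisation for convergence without a bound on the number of pseudocycles. The dynamic ACO condition is not necessary in general. For recurrent families on finite state spaces it becomes necessary once it is applied to each initial state separately. Unlike the results of~\cite{dynamic}, the proofs given here have not been formalised in a proof assistant.

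Two restrictions of the model remain to be understood. First, our schedules let a node read outdated copies of its own value. If this is forbidden and $F^{ep}_i$ depends on its $i$th argument, then our conditions remain sufficient but the proofs of necessity no longer apply. Second, the treatment of in-order delivery uses recurrence to accumulate copies of each value, and so gives no characterisation for in-order schedules within a single static epoch.

\end{document}
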